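\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\rms}[1]{\lVert #1\rVert_{\E}}

\title{Running Duals: A Short Convergence Proof of DFedADMM\\ for Decentralized Federated Learning}
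\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DFedADMM and DFedADMM-SAM are primal-dual methods for decentralized federated learning. Their non-convex convergence theorem was originally derived through ten lemmas, including a recursive estimate of client drift that is coupled to the descent inequality. We give a proof that needs no such estimate. If the dual update is evaluated after every local step, the resulting \emph{running dual} is an exponential moving average of stochastic gradients. One identity then expresses the entire error of each local model through these averages. The proof takes about a page, gives smaller constants, and needs neither bounded heterogeneity nor the step-size condition $\eta_l\le 1/(96KL)$. The original statement requires two corrections, in its perturbation term and for learning rates $\eta_l$ well above the penalty parameter $\lambda$. We prove the corrected theorem and show by counterexamples that both corrections are necessary.
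\end{abstract}

\section{Introduction}

In decentralized federated learning (DFL), clients train a shared model by alternating local optimization with communication over a graph. Because their data differ, their models drift apart between communications. Li, Shen, Li, Yin and Tao \cite{li} introduced DFedADMM, which counters this drift with a proximal penalty and a dual variable. Their second method, DFedADMM-SAM, adds sharpness-aware minimization (SAM). Their main theorem bounds the average squared gradient along an auxiliary sequence and yields an $\mathcal O(1/\sqrt T)$ rate after $T$ rounds.

The proof in \cite{li} estimates local drift, disagreement between clients, and the offset of the auxiliary sequence separately. The drift estimate is the expensive part. It uses smoothness and heterogeneity to set up a recursion, which is solved under a step-size restriction. The solution contains gradient norms at the local models. These must be transferred to the auxiliary sequence and absorbed into the descent inequality.

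We avoid this argument by asking what the dual variable would be if the round ended at the current local step. This running dual obeys a fixed linear recursion that communication does not interrupt, so a one-line induction bounds it. All three errors are linear combinations of running duals. Smoothness is then needed only in the final descent step.

The inequality printed in \cite{li} is false on part of its stated parameter range, so we prove it in corrected form. Its last term, which depends on the SAM radius $\rho$, must be of order $L^2\rho^2$. For $\eta_l>\lambda$, the bound must also be allowed a factor depending on $\eta_l/\lambda$. Neither change affects the $\mathcal O(1/\sqrt T)$ rate.

Our contributions are as follows.
\begin{itemize}
\item We prove convergence of both algorithms from two short lemmas, for all $\rho\ge0$ and $0<\eta_l<2\lambda$, with two hypotheses removed (Theorem~\ref{thm}).
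\item We recover the original inequality with its printed constants when $\eta_l\le\lambda$. This holds verbatim for DFedADMM and for small SAM radii, and with the corrected last term for every radius (Corollary~\ref{cor:original}).
\item We show that both corrections are necessary (Section~\ref{sec:counter}). In particular, for DFedADMM the printed inequality is true when $\eta_l/\lambda\le1.25$ and has counterexamples at every ratio in $[1.27,2)$.
\end{itemize}

\section{Related Work}

Three lines of work bear on the proof.

\paragraph{Decentralized Federated Learning (DFL).}
Non-convex guarantees for decentralized SGD appear in \cite{lian}, and for decentralized averaging with local momentum steps in \cite{dfedavgm}. As in these papers, we control disagreement by expanding in powers of the gossip matrix.

\paragraph{ADMM and Momentum.}
DFedADMM descends from FedPD \cite{fedpd}. The analysis of FedSpeed \cite{fedspeed} already observes that the dual variable acts as momentum from one round to the next. It also contains the weights $\gamma_k$ and the form of the auxiliary sequence used below. Such sequences come from the analysis of the heavy-ball method \cite{ghadimi,yang}, and \cite{yang} controls their offset through bounded gradients, as we do. Our final step is the standard descent argument for biased SGD; see \cite{ajalloeian}.

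\paragraph{Sharpness-Aware Minimization (SAM).}
SAM is due to \cite{foret}. Si and Yun \cite{si} proved that normalized SAM incurs an unavoidable error of order $L^2\rho^2$; see also \cite{adly}. Our first counterexample adapts their sinusoidal example.

\medskip
The closest work is \cite{li} itself, and we know of no other proof of its theorem. We refer throughout to its arXiv version of August 2023. The algorithms, the auxiliary sequence and its update formula come from that paper, and we rederive everything we use. What we add is the extension of the dual recursion to individual local steps, together with the error identity that follows from it.

\section{Methodology}

\subsection{Problem Setup}
There are $m$ clients with objectives $f_i:\mathbb R^d\to\mathbb R$. The goal is to minimize $f=\frac1m\sum_i f_i$, whose minimum is $f^*$. The indices $i,t,k$ denote a client, one of $T$ rounds, and one of $K$ local steps. A bar denotes the average over clients. A capital letter denotes the matrix with one row per client, so $\bX_k^t$ has rows $\bx_{i,k}^t$.

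\subsection{DFedADMM and DFedADMM-SAM Algorithms}
Fix a learning rate $\eta_l>0$, a penalty parameter $\lambda>0$ and a gossip matrix $\bW=[w_{ij}]$. The dual variables start at $\hat\bg_i^{-1}=0$. All clients start from the same model, as the proof in \cite[Lemma 8]{li} also requires; Remark~\ref{rem:start} covers unequal starts. In round $t$, client $i$ sets $\bx_{i,0}^t=\bx_i^t$ and computes
\begin{align}
\bx_{i,k+1}^t&=\bx_{i,k}^t-\eta_l\Bigl(\bg_{i,k}^t-\hat\bg_i^{t-1}+\tfrac1\lambda(\bx_{i,k}^t-\bx_i^t)\Bigr),\qquad 0\le k<K,\label{eq:local}\\
\hat\bg_i^t&=\hat\bg_i^{t-1}-\tfrac1\lambda(\bx_{i,K}^t-\bx_i^t),\label{eq:dual}\\
\bz_i^t&=\bx_{i,K}^t-\lambda\hat\bg_i^{t-1},\qquad
\bx_i^{t+1}=\textstyle\sum_j w_{ij}\bz_j^t.\label{eq:gossip}
\end{align}
Here $\bg_{i,k}^t$ is a stochastic gradient of $f_i$ at a query point $\breve\bx_{i,k}^t$ with $\|\breve\bx_{i,k}^t-\bx_{i,k}^t\|\le\rho$. DFedADMM is the case $\rho=0$. DFedADMM-SAM obtains the query point by a normalized stochastic ascent step of length $\rho$.

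\subsection{The Running Dual}
Put $\alpha=\eta_l/\lambda$ and define
\begin{equation}\label{eq:v}
\bv_{i,k}^t=\hat\bg_i^{t-1}-\tfrac1\lambda(\bx_{i,k}^t-\bx_i^t),\qquad 0\le k\le K.
\end{equation}
The local step \eqref{eq:local} moves the model by $-\eta_l(\bg_{i,k}^t-\bv_{i,k}^t)$, so it moves the running dual by $\alpha(\bg_{i,k}^t-\bv_{i,k}^t)$. By \eqref{eq:dual}, $\bv_{i,K}^t=\hat\bg_i^t=\bv_{i,0}^{t+1}$. By \eqref{eq:gossip}, $\bz_i^t=\bx_i^t-\lambda\bv_{i,K}^t$. Both algorithms therefore take the form
\begin{equation}\label{eq:ema}
\bV_{k+1}^t=(1-\alpha)\bV_k^t+\alpha\mathbf G_k^t,\qquad
\bV_0^{t+1}=\bV_K^t,\qquad
\bX^{t+1}=\bW(\bX^t-\lambda\bV_K^t),
\end{equation}
with $\bV_0^0=0$.

\section{Convergence Analysis}

We state the assumptions and results here and prove them in the Appendix.

\begin{definition}[Gossip matrix]
The matrix $\bW$ is symmetric, has $1$ as a simple eigenvalue with eigenvector $\mathbf 1$, and has all other eigenvalues in $(-1,1)$. Let $\bP=\mathbf 1\mathbf 1^\top/m$ and $\psi=\|\bW-\bP\|_{\rm op}<1$. By the spectral theorem, $\bP\bW=\bP$ and $\|\bW^j-\bP\|_{\rm op}=\psi^j$ for $j\ge1$.
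\end{definition}

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Stochastic gradients]\label{as:oracle}
Let $\F_k^t$ be the history of all clients before step $k$ of round $t$. Given $\F_k^t$ and $\breve\bx_{i,k}^t$, the vector $\bg_{i,k}^t$ has mean $\nabla f_i(\breve\bx_{i,k}^t)$ and variance at most $\sigma_l^2$.
\end{assumption}

\begin{assumption}[Bounded gradients]\label{as:bounded}
$\|\nabla f_i(\bx)\|\le B$ for all $i$ and $\bx$.
\end{assumption}

These are Assumptions 1, 2 and 4 of \cite{li}, in the form used there. Write $M^2=\sigma_l^2+B^2$. Theorem~\ref{thm} uses the last two assumptions only through
\begin{equation}\label{eq:oracle}
\E\|\bg_{i,k}^t\|^2\le M^2,\qquad
\bigl\|\E[\bg_{i,k}^t\mid\F_k^t]-\nabla f_i(\bx_{i,k}^t)\bigr\|\le L\rho .
\end{equation}

Following \cite{li}, let $\gamma=1-(1-\alpha)^K$ and consider the auxiliary sequence
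\[
\bw^t=\bar\bx^t+\frac{1-\gamma}{\gamma}(\bar\bx^t-\bar\bx^{t-1}),\qquad \bar\bx^{-1}:=\bar\bx^0 .
\]
We abbreviate
\[
A_T=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bw^t)\|^2,\qquad
\Delta=f(\bw^0)-f^*,\qquad
c=\max\Bigl\{1,\frac{\eta_l}{2\lambda-\eta_l}\Bigr\}.
\]
Note that $c=1$ whenever $\eta_l\le\lambda$.

\begin{theorem}\label{thm}
Suppose Assumptions \ref{as:smooth}--\ref{as:bounded} hold, $0<\eta_l<2\lambda$ and $K\ge\lambda/\eta_l$. Then for all $\rho\ge0$ and $T\ge1$,
\[
A_T\le\frac{2\Delta}{\lambda T}+c^2L\lambda M^2+c^2L^2\Bigl(\rho+\frac{3c^2\lambda M}{1-\psi}\Bigr)^2 .
\]
\end{theorem}

Theorem 1 of \cite{li} assumes in addition a heterogeneity bound $\sigma_g$ and that $\tau:=L\eta_lK\le1/96$. With $\kappa=\frac12-1152\tau^2$, it asserts for $\eta_l\le2\lambda$ that
\begin{equation}\label{eq:printed}
A_T\le\Phi+\frac{6\rho^2\lambda L^2M^2}{\kappa},
\end{equation}
where
\begin{align*}
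\kappa\Phi={}&\frac{\Delta}{\lambda T}+96\tau^2(3\sigma_g^2+2\sigma_l^2+B^2)+3\lambda^2L^2(1+384\tau^2)M^2+\frac{L\lambda M^2}{2}\\
&+\frac{1+192\tau^2}{(1-\psi)^2}\Bigl(96\tau^2(3\sigma_g^2+2\sigma_l^2+4B^2)+6\lambda^2L^2M^2\Bigr).
\end{align*}

\begin{corollary}[The original theorem, corrected]\label{cor:original}
In the setting of Theorem~\ref{thm}, let $\tau\le1/96$ and $\sigma_g\ge0$.
\begin{enumerate}
\item[(a)] We have $A_T\le c^6\Phi+4c^2L^2\rho^2$. In particular, $A_T\le\Phi+4L^2\rho^2$ if $\eta_l\le\lambda$.
\item[(b)] If $\eta_l\le\lambda$ and $\rho\le12\eta_lKM$, then $A_T\le\Phi$, so \eqref{eq:printed} holds as printed.
\end{enumerate}
\end{corollary}

\begin{corollary}[Convergence rate]\label{cor:rate}
Under Assumptions \ref{as:smooth}--\ref{as:bounded}, the choices $\eta_l=1/(LK\sqrt T)$ and $\lambda=1/(L\sqrt{KT})$ give
\[
A_T\le\frac{2L\sqrt K\,\Delta}{\sqrt T}+\frac{M^2}{\sqrt{KT}}+\frac{12M^2}{KT(1-\psi)^2}+4L^2\rho^2 .
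\]
\end{corollary}

\begin{remark}
With $\rho=\mathcal O(1/\sqrt T)$, these are the parameters of \cite[Corollary 1]{li}. Both algorithms converge at rate $\mathcal O(1/\sqrt T)$ for fixed $K$, and the topology and the perturbation affect only terms of order $1/T$. The factor $L\sqrt K$ in the first term is not displayed in that corollary, but it also arises on substituting these parameters into \eqref{eq:printed}.
\end{remark}

\begin{remark}
In \cite{li}, the two SAM gradients share a minibatch, and both the algorithm statement and the proof take the second gradient to be unbiased. Assumption~\ref{as:oracle} records this hypothesis, which does not follow from unbiasedness at fixed points. One may instead assume unbiasedness and bounded variance at fixed points, together with $L$-Lipschitz minibatch gradients. The two SAM gradients then differ by at most $L\rho$. Hence \eqref{eq:oracle} and Theorem~\ref{thm} hold with $M+L\rho$ in place of $M$.
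\end{remark}

\section{Counterexamples}\label{sec:counter}

This section shows why \eqref{eq:printed} has to be corrected. The results above do not depend on it. In both examples, $d=1$ and every client has $f_i(x)=1-\cos x$, so $L=B=1$ and $\sigma_g=0$.

\subsection{Perturbation Radius}
The last term of \eqref{eq:printed} retains a factor $\lambda$ that \cite{li} divides out of the other terms. To see that this invalidates the bound, fix $\rho\in(0,\pi)$, use exact gradients, and start at $\pi-\rho$. Every ascent step lands on $\pi$, where the gradient vanishes. No variable ever changes, and so $A_T=\sin^2\rho$.

Now take $K=1$ and $\eta_l=\lambda=T^{-1/2}$. For large $T$ all hypotheses of \cite{li} hold, yet the right side of \eqref{eq:printed} tends to zero. A term of order $L^2\rho^2$ is therefore necessary.

\subsection{Local Learning Rate}
The proof in \cite{li} applies Jensen's inequality with weights proportional to $(1-\alpha)^{K-1-k}$, which alternate in sign when $\eta_l>\lambda$. At $\eta_l=2\lambda$ with $K$ even, $\gamma=0$ and $\bw^t$ is undefined. The bound also fails well before this endpoint.

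\begin{proposition}\label{prop:false}
Fix $\alpha\in(1,2)$, $m$, $\bW$ and $\sigma_l$. Let $K=2$, $\rho=0$, $\eta_l=\alpha\lambda$ and $T=\lceil\lambda^{-3}\rceil$. Let the gradient errors be independent and uniform on $\{\pm\sigma_l\}$. Then, for the objectives above, as $\lambda\to0$,
\[
A_T\ge\frac{(1+c^2)\sigma_l^2}{4m}\,\lambda-\mathcal O(\lambda^{3/2}),
\qquad
\Phi=(\sigma_l^2+1)\lambda+\mathcal O(\lambda^2).
\]
\end{proposition}

Thus \eqref{eq:printed} fails whenever $c^2>4m-1$ and $\sigma_l$ is large. For $m=1$, this covers every $\alpha\in(3-\sqrt3,2)$, where $3-\sqrt3\approx1.268$. The example also shows that the term $c^2L\lambda M^2$ in Theorem~\ref{thm} is optimal up to a factor of four. For DFedADMM, the printed constants remain valid almost up to this threshold.

\begin{proposition}\label{prop:true}
In the setting of Corollary~\ref{cor:original}, if $\rho=0$ and $\eta_l\le\frac54\lambda$, then $A_T\le\Phi$.
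\end{proposition}

For $\rho=0$ and $5/4<\alpha\le3-\sqrt3$, Corollary~\ref{cor:original} gives $A_T\le27\Phi$. We do not determine whether the factor $27$ can be removed in this interval.

\section{Conclusions and Future Work}

Tracking the dual variable at every local step turns DFedADMM into a moving average followed by gossip. Its convergence theorem then follows from one induction, one error identity and the descent inequality. Like the original analysis, ours relies on bounded gradients. The error identity does not, so it may be a useful starting point for removing that assumption.

\appendix
\section{Proofs for Analysis}

For a random vector, write $\rms{\mathbf a}=(\E\|\mathbf a\|^2)^{1/2}$. For a random matrix with rows $\mathbf a_1,\dots,\mathbf a_m$, write $\rms{\mathbf A}=(\frac1m\sum_i\E\|\mathbf a_i\|^2)^{1/2}$. These norms satisfy $\rms{\bar{\mathbf a}}\le\rms{\mathbf A}$, and $\rms{\mathbf Q\mathbf A}\le\|\mathbf Q\|_{\rm op}\rms{\mathbf A}$ for deterministic $\mathbf Q$.

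Let $\gamma_k=\alpha(1-\alpha)^{K-1-k}$ for $0\le k<K$, so that $\sum_k\gamma_k=\gamma$. Since $c=\alpha/(1-|1-\alpha|)$,
\begin{equation}\label{eq:weights}
\sum_k|\gamma_k|=c\,(1-|1-\alpha|^K)\le c\gamma,\qquad \frac1\gamma\le2c .
\end{equation}
For the second inequality, use $\gamma\ge1-e^{-\alpha K}\ge1-e^{-1}$ if $\alpha\le1$, and $\gamma\ge1-|1-\alpha|\ge1/c$ if $\alpha>1$.

\begin{lemma}[Running dual and auxiliary sequence]\label{lem:dual}
For all $t\ge0$ and $0\le k\le K$, we have $\rms{\bV_k^t}\le cM$. Moreover,
\[
\bw^t=\bar\bx^t-\lambda\frac{1-\gamma}{\gamma}\bar\bv_0^t,
\qquad
\bw^{t+1}=\bw^t-\lambda\bu^t,
\quad\text{where }\bu^t=\sum_{k=0}^{K-1}\frac{\gamma_k}{\gamma}\bar\bg_k^t .
\]
\end{lemma}

\begin{proof}
The bound follows by induction from \eqref{eq:ema} and \eqref{eq:oracle}, because $|1-\alpha|cM+\alpha M=cM$.

Averaging \eqref{eq:ema} over clients gives $\bar\bx^t-\bar\bx^{t-1}=-\lambda\bar\bv_0^t$, which also holds at $t=0$. This proves the formula for $\bw^t$. Taking differences gives
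\[
\bw^{t+1}-\bw^t=-\frac\lambda\gamma\bigl(\bar\bv_K^t-(1-\gamma)\bar\bv_0^t\bigr).
\]
By $K$ steps of \eqref{eq:ema}, the expression in parentheses equals $\sum_k\gamma_k\bar\bg_k^t$.
\end{proof}

\begin{lemma}[Bounded total error]\label{lem:error}
For all $t\ge0$ and $0\le k\le K$,
\[
\rms{\bX_k^t-\mathbf 1(\bw^t)^\top}\le D:=\frac{3c^2\lambda M}{1-\psi}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:v}, $\bX_k^t-\bX^t=\lambda(\bV_0^t-\bV_k^t)$. Unrolling the gossip step in \eqref{eq:ema} from the common start gives $\bX^t-\bP\bX^t=-\lambda\sum_{j=1}^t(\bW^j-\bP)\bV_K^{t-j}$. By Lemma~\ref{lem:dual}, $\bP\bX^t-\mathbf 1(\bw^t)^\top=\lambda(\gamma^{-1}-1)\bP\bV_0^t$. Adding these equations yields
\begin{equation}\label{eq:identity}
\bX_k^t-\mathbf 1(\bw^t)^\top
=\lambda\Bigl[(\bI-\bP+\gamma^{-1}\bP)\bV_0^t-\bV_k^t-\sum_{j=1}^t(\bW^j-\bP)\bV_K^{t-j}\Bigr].
\end{equation}
Each running dual has norm at most $cM$. By \eqref{eq:weights}, the operator norms of their coefficients inside the bracket sum to
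\[
\max\{1,\gamma^{-1}\}+1+\sum_{j=1}^t\psi^j\le2c+\frac1{1-\psi}\le\frac{3c}{1-\psi}
\]
or less, which proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

Let $a_t=\E\|\nabla f(\bw^t)\|^2$. By smoothness and Lemma~\ref{lem:dual},
\begin{equation}\label{eq:descent}
\E f(\bw^{t+1})\le\E f(\bw^t)-\lambda\,\E\langle\nabla f(\bw^t),\bu^t\rangle+\frac{L\lambda^2}{2}\rms{\bu^t}^2 .
\end{equation}

\paragraph{Bounded second moment.}
By \eqref{eq:oracle}, \eqref{eq:weights} and the triangle inequality, $\rms{\bu^t}\le cM$.

\paragraph{Bounded bias.}
Let $\bh^t=\sum_k\frac{\gamma_k}{\gamma}\E[\bar\bg_k^t\mid\F_k^t]$. By \eqref{eq:oracle} and smoothness,
\[
\bigl\|\E[\bg_{i,k}^t\mid\F_k^t]-\nabla f_i(\bw^t)\bigr\|\le L\bigl(\rho+\|\bx_{i,k}^t-\bw^t\|\bigr).
\]
The weights $\gamma_k/\gamma$ sum to one, so Lemma~\ref{lem:error} and \eqref{eq:weights} give $\rms{\bh^t-\nabla f(\bw^t)}\le b:=cL(\rho+D)$. Since $\bw^t$ is $\F_0^t$-measurable, the tower property and Cauchy--Schwarz yield
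\begin{equation}\label{eq:bias}
\E\langle\nabla f(\bw^t),\bu^t\rangle=\E\langle\nabla f(\bw^t),\bh^t\rangle\ge a_t-b\sqrt{a_t}\ge\tfrac12(a_t-b^2).
\end{equation}

\paragraph{Bounded global gradient.}
Substituting both bounds into \eqref{eq:descent} gives
\[
a_t\le\frac2\lambda\bigl(\E f(\bw^t)-\E f(\bw^{t+1})\bigr)+c^2L\lambda M^2+b^2 .
\]
Average over $0\le t<T$ and use $f\ge f^*$. \qed

\begin{remark}\label{rem:start}
If the clients start from different models, let $\delta=\rms{\bX^0-\bP\bX^0}$. The right side of \eqref{eq:identity} gains the term $(\bW^t-\bP)\bX^0$, of norm at most $\psi^t\delta$. By Minkowski's inequality over $t$, Theorem~\ref{thm} holds with $\rho+\delta/\sqrt{T(1-\psi^2)}$ in place of $\rho$.
\end{remark}

\subsection{Proof of Corollaries \ref{cor:original} and \ref{cor:rate}}

Since $(\rho+D)^2\le4\rho^2+\frac43D^2$ and $c\ge1$, Theorem~\ref{thm} gives
\begin{equation}\label{eq:S}
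A_T\le c^6S+4c^2L^2\rho^2,\qquad
S=\frac{2\Delta}{\lambda T}+L\lambda M^2+\frac{12\lambda^2L^2M^2}{(1-\psi)^2}.
\end{equation}
Since $0<\kappa\le\frac12$, a termwise comparison shows that
\begin{equation}\label{eq:Phi}
\Phi\ge S+192\tau^2M^2+\frac{384\tau^2M^2}{(1-\psi)^2}.
\end{equation}
This proves (a). In (b), $c=1$ and $4L^2\rho^2\le576\tau^2M^2\le\Phi-S$.

In Corollary~\ref{cor:rate}, $\alpha=1/\sqrt K$, so $c=1$ and $K\ge\lambda/\eta_l$. Substituting into \eqref{eq:S} gives the stated bound. \qed

\section{Proofs for the Learning-Rate Threshold}

\subsection{Proof of Proposition \ref{prop:false}}

All implied constants are independent of $\lambda$ and $t$. The estimate for $\Phi$ follows from $\tau=2\alpha\lambda$, $\kappa=\frac12-\mathcal O(\lambda^2)$ and $\Delta\le2$.

Every stochastic gradient has absolute value at most $1+\sigma_l$. Hence \eqref{eq:ema} and \eqref{eq:identity} give $x_{i,k}^t-w^t=\mathcal O(\lambda)$ on every sample path. For $K=2$, the weights $\gamma_k/\gamma$ are $(1-c)/2$ and $(1+c)/2$. Therefore
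\[
u^t=\sin w^t+n^t+\mathcal O(\lambda),
\]
where $n^t$ is bounded, centered, independent of $w^t$, and has variance $\nu=(1+c^2)\sigma_l^2/(2m)$. Taylor's formula gives
\[
\sin^2w^{t+1}=\sin^2w^t-2\lambda u^t\sin w^t\cos w^t+\lambda^2(u^t)^2(1-2\sin^2w^t)+\mathcal O(\lambda^3).
\]
Taking expectations, with $a_t=\E\sin^2w^t\in[0,1]$, we obtain
\[
a_{t+1}-a_t\ge-2\lambda a_t+\lambda^2\nu-\mathcal O(\lambda^2\sqrt{a_t}+\lambda^3).
\]
Average over $t$, using $1/T\le\lambda^3$ and concavity of the square root. This gives
\[
2A_T\ge\lambda\nu-\mathcal O(\lambda\sqrt{A_T}+\lambda^2).
\]
By Theorem~\ref{thm}, $A_T=\mathcal O(\lambda)$, and the claim follows. \qed

\subsection{Proof of Proposition \ref{prop:true}}

By Corollary~\ref{cor:original}(b), we may assume $1<\alpha\le5/4$. Then $c\le5/3$ and $\gamma\ge15/16$. Using $16/15$ in place of $2c$ in the proof of Lemma~\ref{lem:error}, the bias bound becomes
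\[
\rms{\bh^t-\nabla f(\bw^t)}\le\frac{25}{9}\cdot\frac{31}{15}\cdot\frac{L\lambda M}{1-\psi}\le b:=\frac{6L\lambda M}{1-\psi}.
\]
The martingale differences $\bar\bg_k^t-\E[\bar\bg_k^t\mid\F_k^t]$ have second moments at most $\sigma_l^2$. In mean square, they are orthogonal to each other and to $\nabla f(\bw^t)$. Also $\sum_k(\gamma_k/\gamma)^2=c(2-\gamma)/\gamma\le17/9$. Hence $\rms{\nabla f(\bw^t)+\bu^t-\bh^t}^2\le\frac{17}9M^2$, and Young's inequality gives
\[
\rms{\bu^t}^2\le\frac{35}{34}\cdot\frac{17}{9}M^2+35b^2=\frac{35}{18}M^2+35b^2 .
\]
In \eqref{eq:bias}, use $b\sqrt{a_t}\le a_t/36+9b^2$. Summing \eqref{eq:descent} then yields
\[
A_T\le\frac{36\Delta}{35\lambda T}+L\lambda M^2+\Bigl(\frac{324}{35}+18L\lambda\Bigr)b^2 .
\]
Since $L\lambda\le\tau\le1/96$, the last term is at most $10b^2\le360\tau^2M^2/(1-\psi)^2$. By \eqref{eq:Phi}, $A_T\le\Phi$. \qed

\end{document}
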